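# No-Regret Self-Play Is Intractable in Zero-Sum Markov Games with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in episodic two-player zero-sum Markov games whose rewards change adversarially. When the players move on independent chains and cannot see each other, an efficient algorithm is known to have $\tilde O(\sqrt T)$ regret against the equilibrium in hindsight, even under a coupled safety constraint. We show that this becomes impossible once the players observe each other. Assuming pseudorandom functions in $\mathrm{NC}^1$, for every fixed $\gamma>0$, every polynomial-time learner suffers expected regret at least $T/10$ on games with at most $T^\gamma$ states and actions. This holds even though the learner controls both players, knows the transitions, sees each reward function in full after playing, and faces an oblivious adversary. The equilibrium in hindsight is computable by backward induction and reads only one bit of the opponent's state. An exponential-time learner achieves $\sqrt T$ regret, so the obstacle is computational. The proof uses hidden graph colorings to make the learner serve as external memory for the policy it is compared with.

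## 1. Introduction

Safe multi-agent reinforcement learning concerns agents that compete for reward in a changing environment while respecting constraints. Its standard model is the constrained Markov game (Shapley, 1953; Altman and Shwartz, 2000). To obtain guarantees that survive changes in the objective, one lets an adversary choose the reward function of each episode.

Competition and adversarial rewards are each tractable alone. With a fixed reward, efficient self-play achieves $\sqrt T$ regret in every zero-sum Markov game (Bai and Jin, 2020). With one agent, adversarial rewards also allow $\sqrt T$ regret (Even-Dar et al., 2009), and the minimax rate is now known up to logarithmic factors (Li and Tsuchiya, 2026). Ding et al. (2023) combined the two, together with a coupled constraint, and obtained $\tilde O(\sqrt T)$ regret against the equilibrium in hindsight. In their model, each player controls its own chain and sees only its own state. They leave other models of constrained Markov games for future work.

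In this work, we consider the standard model, in which both players observe the state. We ask whether any efficient algorithm has sublinear regret there. The usual sources of hardness are absent. The learner controls both players, so there is no hostile opponent. Equilibria are easy to compute, and a learner that saw each reward one episode early would have nonpositive regret.

**Contribution.** We answer the question in the negative. Under a standard cryptographic assumption, no polynomial-time learner has regret $\mathrm{poly}(N)\,T^{1-c}$ for any $c>0$, where $N$ is the size of the game. The hard games have independent transitions and no constraint, and the regret is that of Ding et al. (2023). Thus one bit of mutual observation per step takes their problem from $\sqrt T$ regret to linear regret. The bound also applies to the usual individual regrets. Against history-dependent comparators, the same construction gives a lower bound that needs no assumption and applies to all learners.

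**Related Work.** The closest positive results are those of Ding et al. (2023) and Qiu et al. (2021). The latter treat independent chains with private states, as well as single-controller games, under rewards with a fixed mean. For a fixed general-sum game, Erez et al. (2023) give efficient self-play with sublinear regret against Markov policies. Our theorem shows that this cannot be extended to adversarial rewards.

Earlier lower bounds are of two kinds. Abbasi-Yadkori et al. (2013), Bai et al. (2020), and Liu et al. (2022) let the adversary choose the transitions or play one side of the game. Foster et al. (2023) and Yorulmaz et al. (2026) treat general-sum games under assumptions on the hardness of PPAD. Neither kind applies to zero-sum self-play with fixed transitions, for which we know of no earlier computational lower bound.

Several of our tools are borrowed. Simulating cryptographic computation by an automaton that rereads its input goes back to Pitt and Warmuth (1990) and Kearns and Valiant (1994). Revealing secrets along a binary tree over time resembles the swap-regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Checking untrusted storage with private hashes comes from Blum et al. (1994). Hardness of coloring has been used for proper learning of automata (Chalermsook et al., 2014). The new step is to use a hidden coloring to make the learner itself supply the repeated input.

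## 2. Problem Setup

The *min-player* (player 1) has a layered state space $X=X_0\cup\dots\cup X_L$, an action set $A$, and a transition function $P_1$. The *max-player* (player 2) has $Y$, $B$, and $P_2$. The first and last layers are singletons. At each step the players act simultaneously, and each moves to its next layer according to its own transition function. For a reward function $r:X\times Y\times A\times B\to[0,1]$, let
$$V(\pi,\mu;r)=\mathbb E_{\pi,\mu}\Big[\sum_{\ell=0}^{L-1}r(x_\ell,y_\ell,a_\ell,b_\ell)\Big].$$
A *general* policy may be randomized and may depend on the whole history of both players in the episode. A *Markov* policy depends only on the current pair $(x,y)$. In Ding et al. (2023), by contrast, $\pi$ sees only $x$ and $\mu$ sees only $y$. The size of the game is $N=\max\{|X|,|Y|,|A|,|B|\}$.

The rewards $r^0,\dots,r^{T-1}$ are fixed in advance. A *learner* is given $P_1$, $P_2$, and $T$. In episode $t$ it outputs general policies $\pi^t,\mu^t$ and is then shown $r^t$. It is *efficient* if it is a randomized algorithm that runs in time polynomial in $N$ and $T$ and outputs each policy as a circuit mapping a history and random bits to an action. Tables of action probabilities written in binary are a special case.

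**Learning Performance.** Let $(\pi^\star,\mu^\star)$ be a Markov perfect equilibrium for the total reward $\sum_t r^t$, that is, a pair of Markov policies that is a saddle point from every joint state. Following Ding et al. (2023), define
$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\big(V(\pi^t,\mu^\star;r^t)-V(\pi^\star,\mu^t;r^t)\big).\tag{1}$$
The sum of the two players' individual regrets is
$$\mathrm{Gap}(T)=\max_\mu\sum_{t=0}^{T-1}V(\pi^t,\mu;r^t)-\min_\pi\sum_{t=0}^{T-1}V(\pi,\mu^t;r^t),\tag{2}$$
where $\pi,\mu$ range over Markov policies. Clearly $\mathrm{Gap}(T)\ge\mathrm{Regret}(T)$. We omit the safety constraint. Zero utility functions make it vacuous and strictly feasible, so our lower bounds carry over to constrained games.

A *width-5 branching program* is a list of instructions, each of which reads one specified input bit and updates a five-valued state. The final state determines the output. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$.

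**Assumption 1 (Pseudorandom Functions).** There are an integer $a\ge1$ and, for each $\kappa$, a random function $F:\{0,1\}^\kappa\to\{0,1\}$ such that:

1. every realization of $F$ has a width-5 branching program of length at most $\kappa^a$;
2. every polynomial-size family of oracle circuits has negligible advantage in distinguishing $F$ from a uniformly random function.

By Barrington (1989), any pseudorandom function in $\mathrm{NC}^1$ that is secure against polynomial-size circuits has these properties. Such functions exist if the decisional Diffie–Hellman problem, or factoring Blum integers, is hard for such circuits (Naor and Reingold, 2004).

## 3. Proposed Construction

The rewards will be generated from $F$, and the comparators $\pi^\star,\mu^\star$ will know $F$. A comparator that knew the episode number $t$ could therefore predict a reward that the learner cannot. Its only source of information about $t$ is its opponent, which in (1) is the learner. We design rewards that force the learner to disclose $t$ one bit at a time.

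The difficulty is that a Markov policy remembers only $O(\log N)$ bits, far fewer than $\log T$. Our comparator treats each piece of $t$ as a vertex of a graph and stores only its color and a short hash. The color is enough to pass a certain test. An efficient learner does not know the coloring, so it can pass that test only by essentially disclosing the vertex again.

**Parameters.** Fix a positive multiple $k$ of $4$. Let $m=2^\beta$ be the least power of two with $m\ge\kappa^{a'}$, where $a'\ge a+1$ is a sufficiently large constant depending on $a$ and $k$. Set
$$n=m^k,\qquad d=k^2\beta,\qquad D=kd,\qquad M=2^D=m^{k^3},\qquad T=2M,\qquad W=m^{7k^2}.$$
Throughout, $k$ is fixed and $\kappa$ is large. All these quantities are polynomial in $\kappa$, and $D=O(\log m)$.

We cut a string of at most $D$ bits, from the left, into *blocks* of $d$ bits. Each complete block consists of $k$ *symbols* of $k\beta$ bits, which we identify with elements of $[n]$. The symbols of a string are those in its complete blocks, so there are at most $k^2$ of them. We write $t<M$ in binary as $t_1\cdots t_D$, most significant bit first, and set $t_{<j}=t_1\cdots t_{j-1}$ and $t_{D+1}=1$.

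**Hidden Colorings and Passwords.** The following lemma is proved in Appendix C.

**Lemma 1.** *Let Assumption 1 hold. There is a distribution over $m$-colorable graphs on $[n]$ such that every polynomial-size circuit family, given a sample, finds an independent set of size greater than $m$ with negligible probability.*

Draw graphs $G_1,G_2$ from this distribution and draw $F$, all independently. Let $\mathrm{col}_i$ be the lexicographically first proper $m$-coloring of $G_i$. For $e\in\{0,1\}^n$, define
$$I_i(e)=\{v\in[n]:\ e_v=1\text{ and }e_u=0\text{ for every neighbor }u\text{ of }v\text{ in }G_i\}.$$
This is always an independent set. It contains $v$ if $e$ is the indicator vector of the color class of $v$.

For $i\in\{1,2\}$ and a string $w$ of at most $D$ bits, the *password* $s_i(w)\in\{0,1\}^\beta$ has $g$-th bit $F(\langle i,g,|w|,w\rangle)$. Here the tuple is encoded injectively in $\kappa$ bits, with $w$ written verbatim.

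**Transitions.** An action consists of a bit, which the player *sends*, and an element of $\mathbb Z_W$. An episode has $D+1$ rounds, and round $j$ has three phases.

- The *recital* consists of $m$ *sweeps*. A sweep goes through the symbol positions of a $(j-1)$-bit string and devotes $nm$ *passes* to each. A pass has $n$ steps, one per vertex, so the bits a player sends in it form a vector $e\in\{0,1\}^n$. The recital is empty for $j\le d$.
- The *password* phase has $\beta$ steps.
- The *claim* phase has one step, and the bit sent is the player's claim.

Apart from its layer, a player's state has three parts.

- The *buffer* holds the last $\beta$ bits it sent, and is initially zero.
- The *cell* holds the element of $\mathbb Z_W$ from its last action, and is initially zero.
- The *record* summarizes its claims, and is initially empty.

The claims of rounds $1,\dots,D$ are appended to the record. When a block is completed, it is read as a polynomial $f$ with $k/4$ coefficients in the field of $n^4$ elements. The transition then draws a uniform field element $\xi$ and replaces the block by $(\xi,f(\xi))$. A record *fits* a string $w$ if claiming $w$, with the same points $\xi$, would have produced it.

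The two chains are independent, and they do not depend on $F$, $G_1$, or $G_2$.

**Rewards.** We define *charges* $c_i^t$ and set
$$r^t=\tfrac12+\tfrac18\,(c_1^t-c_2^t).\tag{3}$$
Let $t<M$. Round $j$ is *live* if both records fit $t_{<j}$. Charges are zero in rounds that are not live. In a live round, player $i$ is charged as follows.

- In a pass devoted to the symbol $v$ of $t$, it pays $4$ for sending $0$ at vertex $v$. It also pays $4$ at each neighbor of $v$ in $G_i$ where it sends $1$. Thus the pass is free exactly when $v\in I_i(e)$.
- At the claim step, it pays $2$ if $t_j=1$ and its buffer differs from $s_i(t_{<j})$.
- At the claim step, it pays a further $1$ if its claim differs from $t_j$.

The charge at each step lies in $[0,4]$ and is a function of the current states and actions. Hence (3) is a valid reward function.

**Comparator Policies.** Let $\pi^\star$ and $\mu^\star$ be Algorithm 1 for $i=1$ and $i=2$, with independent seeds.

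---

**Algorithm 1** Comparator for player $i$ against opponent $i'$

**Seed:** a uniformly random function $h:[n]\to[m^5]$; a uniform *candidate* $u\in[n]$ for each pass; uniform *pads* $\omega_1,\dots,\omega_L\in\mathbb Z_W$. All are independent.

**Memory:** let $w$ be the string of the player's claims so far. For each symbol $v$ of $w$, keep only $(\mathrm{col}_i(v),h(v))$. At layer $\ell$, the cell holds the encoded memory plus $\omega_\ell$, where $\omega_0=0$.

**For** round $j=1,\dots,D+1$, clear the alarm and proceed as follows.

1. In each pass devoted to a symbol $v$ of $w$, send the indicator vector of the color class of $v$ in $G_i$. Read the opponent's vector $e$, and *accept* the candidate $u$ if $u\in I_{i'}(e)$ and $h(u)=h(v)$.
2. In each sweep, take the first accepted candidate for each symbol as its value. Raise the alarm if some symbol has none. Use these values to execute one more instruction of the branching programs for $s_1(w)$ and $s_2(w)$. If $j\le d$, instead look up both passwords from the record, which equals $w$.
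3. Send the computed password $s_i(w)$, or zeros if the alarm is raised.
4. Claim $1$ if there is no alarm and the opponent sent the computed password $s_{i'}(w)$. Otherwise claim $0$. If this completes a block, store the pairs for its symbols.

---

**Lemma 2.** *For every seed, Algorithm 1 can be realized as a deterministic Markov policy that depends on the opponent's state only through the newest bit of its buffer. In rounds $j\le d$, the password bits it sends are those of $s_i(\text{own record})$ at every state, reachable or not.*

The proof is in Appendix B.

The last $M$ episodes serve only to make $(\pi^\star,\mu^\star)$ the equilibrium in hindsight. Let $\bar c_i=M^{-1}\sum_{t<M}c_i^t$. For $M\le t<T$ and a step in round $j$, set
$$c_i^t=-\,\bar c_i\,\mathbb 1\{j>d\}+n^{-4}\,\mathbb 1\{\text{player $i$'s action differs from its comparator's at }(x,y)\}.\tag{4}$$
If $j>d$, the record contains a pair $(\xi,f(\xi))$ for the first block. Exactly a fraction $n^{-4}$ of all blocks match this pair, so $0\le\bar c_i\le4n^{-4}$. Therefore
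$$|r^t-\tfrac12|\le n^{-4}\qquad\text{for }t\ge M.\tag{5}$$

## 4. Performance Limits

**Theorem 3 (Linear Regret for Efficient Learners).** *Let Assumption 1 hold and fix $\gamma>0$. There is an infinite sequence of games with independent transitions, with episode counts $T\to\infty$ and sizes $N\le T^\gamma$, that has the following property. For every efficient learner, all but finitely many of these games admit a fixed reward sequence for which*
$$\mathbb E\,[\mathrm{Regret}(T)]\ \ge\ T/10.$$
*The total reward has a unique Markov perfect equilibrium. Its two policies are deterministic, and each reads one bit of the opponent's state.*

The proof is in Appendix A. Taking $\gamma<c/C$ shows that no efficient learner has expected regret $O(N^CT^{1-c})$, for any constants $C,c>0$. The same holds for $\mathrm{Gap}(T)$, and hence for the larger of the two individual regrets. Since $\mathrm{Regret}(T)\le LT$, high-probability bounds of the form proved by Ding et al. (2023) are excluded as well.

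The hard games are ordinary zero-sum Markov games on $X\times Y$. Theorem 3 therefore covers the standard tabular model and every harder variant, including unknown transitions, bandit feedback, decentralized learning, and constraints.

The next theorem describes learners with unlimited computation. It does not use Assumption 1, and its proof is in Appendix G.

**Theorem 4 (Unbounded Learners).**

1. *Some learner satisfies $\mathbb E[\mathrm{Gap}(T)]\le L\sqrt{T|X||Y|\log(|A||B|)}$ for every game and reward sequence.*
2. *Let the maximum and minimum in (2) range over general policies. For every $\gamma>0$ there are games with arbitrarily large $T$ and $N\le T^\gamma$ on which every learner has $\mathbb E[\mathrm{Gap}(T)]\ge T/5$ for some fixed reward sequence.*

Thus self-play against Markov comparators is statistically easy and computationally hard. Against general comparators it is statistically hard.

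## 5. Concluding Remarks

We have shown that efficient learning with adversarial rewards does not extend from games with private states to games with observed states, under Assumption 1. The obstruction appears before constraints or exploration play any role. Efficient algorithms for constrained Markov games must therefore restrict the information structure, the transitions, the rewards, or the benchmark.

It remains open whether arbitrary one-way functions suffice for Theorem 3, and how short the horizon can be. Our result also says nothing about the different goal of matching only the minimax value in hindsight (Cardoso et al., 2019).

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*, 2013.
- E. Altman, A. Shwartz. Constrained Markov games: Nash equilibria. *Advances in Dynamic Games and Applications*, 2000.
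- Y. Bai, C. Jin. Provable self-play algorithms for competitive reinforcement learning. *ICML*, 2020.
- Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.
- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- M. Blum, W. Evans, P. Gemmell, S. Kannan, M. Naor. Checking the correctness of memories. *Algorithmica*, 1994.
- A. R. Cardoso, J. Abernethy, H. Wang, H. Xu. Competing against Nash equilibria in adversarially changing zero-sum games. *ICML*, 2019.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- P. Chalermsook, B. Laekhanukit, D. Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. *FOCS*, 2014.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
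- D. Ding, X. Wei, Z. Yang, Z. Wang, M. Jovanović. Provably efficient generalized Lagrangian policy optimization for safe multi-agent reinforcement learning. *L4DC*, 2023.
- L. Erez, T. Lancewicki, U. Sherman, T. Koren, Y. Mansour. Regret minimization and convergence to equilibria in general-sum Markov games. *ICML*, 2023.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- U. Feige, J. Kilian. Zero knowledge and the chromatic number. *JCSS*, 1998.
- D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. *ICML*, 2022.
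- M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM*, 2004.
- B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- L. Pitt, M. Warmuth. Prediction-preserving reducibility. *JCSS*, 1990.
- S. Qiu, X. Wei, J. Ye, Z. Wang, Z. Yang. Provably efficient fictitious play policy optimization for zero-sum Markov games with structured transitions. *ICML*, 2021.
- L. Shapley. Stochastic games. *PNAS*, 1953.
- A. E. Yorulmaz, U. Aydın, T. Başar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

---

# Supplementary Materials

## A. Proof of Theorem 3

**Size of the Game.** An episode has at most $(D+1)k^2nm^2\le nm^3$ passes. Since $k\ge4$, it follows that $L+1\le n^3$. Each layer has at most $n^{8k}\cdot n^k=m^{9k^2}$ records, $m$ buffers, and $m^{7k^2}$ cell values. Each player has $2W$ actions. Hence
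$$N\le m^{16k^2+3k+1}\le m^{17k^2}=M^{17/k}.$$
We choose $k\ge17/\gamma$.

**Regret Analysis.** We first identify the comparator in (1). The proof is in Appendix D.

**Lemma 5.** *For all realizations of $F,G_1,G_2$ and the seeds, $(\pi^\star,\mu^\star)$ is the unique Markov perfect equilibrium for $\sum_{t<T}r^t$.*

From now on, probabilities are over $F,G_1,G_2$, the seeds, the learner's coins, and the trajectory. Fix $t<M$. The rewards before episode $t$ do not involve the seeds, so the seeds are independent of $(F,G_1,G_2,\pi^t)$.

The *actual run* is an episode in which $\pi^t$ plays against $\mu^\star$. Let $Z$ be the total of $c_1^t-c_2^t$ along it. By (3),
$$\mathbb E\,V(\pi^t,\mu^\star;r^t)=L/2+\mathbb E[Z]/8.\tag{6}$$

In the *reference run*, $\pi^t$ plays against a *reference player*. This player follows Algorithm 1 with the following changes.

- It remembers $w$ and writes fresh uniform values in its cell.
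- In a pass for the symbol $v$, it accepts $u$ exactly when $u=v$ and $u\in I_1(e)$.
- It obtains $s_2(w)$ directly from $F$ at the password phase, and $s_1(w)$ at the claim step.

We define one event in the actual run and four in the reference run.

- $\mathcal E_0$ (actual run): in some round $j$, the max-player's record fits $t_{<j}$ although its string of claims is not $t_{<j}$.
- $\mathcal E_1$: in some pass, the min-player's vector $e$ has $|I_1(e)|>m$.
- $\mathcal E_2$: in some pass, $|I_1(e)|\le m$, $u\in I_1(e)\setminus\{v\}$, and $h(u)=h(v)$.
- $\mathcal E_3$: in some sweep, some symbol $v$ of $w$ equals none of its $nm$ candidates.
- $\mathcal E_4$: in some round $j$ with $t_j=0$ or $j=D+1$, we have $w=t_{<j}$ and the min-player sends the password $s_1(t_{<j})$.

The next two lemmas are proved in Appendices E and F.

**Lemma 6.** *The two runs can be coupled so that they coincide outside $\mathcal E_1\cup\mathcal E_2$. Under Assumption 1, for an efficient learner and uniformly in $t<M$,*
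$$\Pr(\mathcal E_0)\le kn^{-4},\qquad \Pr(\mathcal E_1\cup\dots\cup\mathcal E_4)=O(D/m).$$

**Lemma 7.** *We always have $Z\ge-4L$. Outside $\mathcal E_0$ we have $Z\ge-3(D+1)$. If the two runs coincide and none of $\mathcal E_0,\mathcal E_3,\mathcal E_4$ occurs, then $Z\ge1$.*

Since $L\le n^3$ and $D=O(\log m)$, these lemmas give
$$\mathbb E[Z]\ \ge\ 1-(3D+4)\,O(D/m)-(4L+1)\,kn^{-4}\ =\ 1-o(1).\tag{7}$$
The construction is symmetric in the players, so the same argument gives
$$\mathbb E\,V(\pi^\star,\mu^t;r^t)\le L/2-(1-o(1))/8.$$
Together with (6), this shows that each of the first $M$ terms of (1) has expectation at least $1/4-o(1)$. By (5), each remaining term is at least $-2Ln^{-4}\ge-2/n$. Thus, for large $\kappa$,
$$\mathbb E[\mathrm{Regret}(T)]\ge(1/4-o(1))\,M\ge T/10.$$
By averaging, this holds for some fixed realization of $F,G_1,G_2$ and the seeds, and hence for a fixed reward sequence. The statements about the equilibrium follow from Lemmas 2 and 5. ∎

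## B. Markov Implementation of Algorithm 1

We prove Lemma 2. Fix $F$, the graphs, and the seed. These are constants of the policy and need no memory. The layer determines the current round, sweep, pass, and candidate.

The stored color determines the vector sent in a pass. Whether $u\in I_{i'}(e)$ can be checked with one flag as the bits of $e$ arrive.

The two passwords require $2\beta$ evaluations of $F$, which we run one after another. They take at most $2\beta\kappa^a\le m$ instructions, so $m$ sweeps suffice. An instruction reads one of three things: a constant, a bit of the incomplete block, or a bit of a symbol. The incomplete block is in the record. A bit of a symbol is read at the moment the first candidate for that symbol is accepted, so no symbol has to be stored. When a claim completes a block, the record and the claim together give the whole block, so its colors and hashes can be computed.

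The memory thus consists of:

- at most $k^2$ pairs in $[m]\times[m^5]$;
- two passwords and one five-valued program state;
- four flags, indicating that the candidate is consistent so far, that the symbol has been recovered, that the alarm is raised, and that the opponent's password matches so far.

It takes at most $80\,m^{6k^2+2}\le W$ values. We encode it in $\mathbb Z_W$, with $0$ as the initial value.

At layer $\ell$, the policy subtracts $\omega_\ell$ from its cell to recover its memory. It processes the opponent's previous bit, which is the newest bit in the opponent's buffer. It then sends its own bit and writes the new memory plus $\omega_{\ell+1}$.

In rounds $j\le d$, it takes its password bits from $s_i(\text{own record})$ regardless of the cell. Any choice left unspecified at an unreachable state is set to zero. ∎

## C. Proof of Lemma 1

Let $\sigma=\kappa^{a+2}$. Call $z\in\{0,1\}^\sigma$ *simple* if some width-5 branching program of length at most $\kappa^a$ produces it on the first $\sigma$ inputs in $\{0,1\}^\kappa$. Being simple is an NP property. Counting programs shows that at most $2^{\kappa^{a+1}}$ strings are simple when $\kappa$ is large.

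Apply Lemma 8 with $\delta=1/(2k)$ to obtain a graph $H(z)$ on $n_0\ge2$ vertices. For $a'$ large enough, $n_0\le\kappa^{a'}\le n$. Let $p$ be the least integer with $n_0^p\ge n$, so that $n_0^p\le n^2$.

Form the graph on $p$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate. Coloring coordinatewise shows that its chromatic number is at most $\chi(H(z))^p$. Every coordinate projection of an independent set is independent, so its independence number is at most $\alpha(H(z))^p$.

Let $G(z)$ be the subgraph induced on the first $n$ tuples. It is computable in polynomial time. Since $(n^2)^\delta=m$, we have $\chi(G(z))\le m$ if $z$ is simple, and $\alpha(G(z))\le m$ otherwise.

The required distribution is that of $G(z)$, where $z$ lists the first $\sigma$ values of a function drawn as in Assumption 1. Such a $z$ is always simple.

Suppose a circuit finds an independent set of size greater than $m$ with probability $\varepsilon$. Consider the test that reads $z$ from its oracle, runs the circuit on $G(z)$, and accepts if the output is such a set. It accepts the pseudorandom function with probability $\varepsilon$. It accepts a uniformly random function with probability at most $2^{\kappa^{a+1}-\sigma}$. Hence $\varepsilon$ is negligible. ∎

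## D. Proof of Lemma 5

By (4), the charges of the first $M$ episodes are cancelled in all rounds $j>d$.

Consider a round $j\le d$. It has no recital, and the records are plain strings. The average charge $\bar c_i$ vanishes except at the claim step when both records equal some $w$. Among the indices $t<M$, a fraction $2^{1-j}$ have prefix $w$, and half of these have $t_j=1$. At such a step,
$$\bar c_i=2^{1-j}\big(\mathbb 1\{\text{buffer of player }i\ne s_i(w)\}+\tfrac12\big).$$
The terms $\frac12$ cancel between the players. Up to a positive affine transformation, $\sum_t r^t$ is therefore player 1's fees minus player 2's fees, where each player pays:

- $n^{-4}$ whenever it deviates from its comparator;
- $2^{1-j}$ for a wrong password in a round $j\le d$ in which the records agree.

Start at any joint state. Let one player deviate for one step, and let both otherwise follow $(\pi^\star,\mu^\star)$. By Lemma 2, neither pays a password fee in any later round.

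Within the current round the records do not change. If $j\le d$, the opponent's remaining password bits depend only on its own record. So the opponent's fees are unaffected by the deviation. The deviator's own password fee cannot decrease, because its comparator would have sent the correct remaining bits. It also pays $n^{-4}$ for deviating.

Thus, in the matrix game at each state, with continuation values given by $(\pi^\star,\mu^\star)$, the prescribed actions form a strict saddle point. A strict saddle point is the only equilibrium of a zero-sum matrix game. Backward induction completes the proof. ∎

## E. Proof of Lemma 6

**Coupling.** At step $\ell$ of the actual run, the max-player writes its memory plus $\omega_{\ell+1}$. This pad is uniform and independent of everything that has happened so far. The law of the run is therefore unchanged if the player keeps its memory privately and writes fresh uniform values.

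Give this player and the reference player the same candidates and cell values, and use the same coins for $\pi^t$ and the transitions. The two players act identically until a pass has $u\in I_1(e)\setminus\{v\}$ and $h(u)=h(v)$. Such a pass implies $\mathcal E_1\cup\mathcal E_2$.

**Event $\mathcal E_0$.** Consider the first block in which the max-player's claims differ from $t$. From the first wrong claim until the block is complete, the record does not fit. Afterwards it fits only if two distinct polynomials of degree less than $k/4$ agree at $\xi$. This point is drawn after both polynomials are determined, so $\Pr(\mathcal E_0)\le kn^{-4}$.

**Event $\mathcal E_1$.** We build a circuit with input $G_1$. It has $t$, $F$, $G_2$, $\mathrm{col}_2$, and all coins hardwired. It constructs $r^0,\dots,r^{t-1}$, runs the learner, simulates the reference run, and outputs the largest set $I_1(e)$ that occurs. None of these steps uses $\mathrm{col}_1$, and the circuit has size polynomial in $\kappa$.

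The hardwired data are independent of $G_1$. By averaging, they can be fixed so that the circuit finds an independent set of size greater than $m$ with probability at least $\Pr(\mathcal E_1)$. By Lemma 1, this probability is negligible. The bound is uniform in $t$, since we may hardwire the worst $t$.

**Event $\mathcal E_2$.** The reference player's actions up to the end of a pass do not depend on the candidate $u$ of that pass. Hence $u$ is independent of $(G_1,e,v)$. The function $h$ is independent of the whole reference run. Each pass therefore contributes probability at most $(m/n)\,m^{-5}$. There are at most $nm^3$ passes, so $\Pr(\mathcal E_2)\le1/m$.

**Event $\mathcal E_3$.** The candidates of a round are independent of the claims made before it. Thus
$$\Pr(\mathcal E_3)\le(D+1)\,mk^2(1-1/n)^{nm}\le(D+1)\,mk^2\exp(-m).$$

**Event $\mathcal E_4$.** Fix $j$ with $t_j=0$ or $j=D+1$. We build an oracle circuit with $t,j,G_1,G_2,\mathrm{col}_2$ hardwired. Using its oracle in place of $F$, it constructs $r^0,\dots,r^{t-1}$, runs the learner, and simulates the reference run through the password phase of round $j$. It then queries $s_1(t_{<j})$ and accepts if the min-player sent this password.

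No earlier query concerns $s_1(t_{<j})$. A reward $r^{t'}$ with $t'<M$ involves this password only if $t'_{<j}=t_{<j}$ and $t'_j=1$, which forces $t'\ge t$. The reference player has so far used $s_1$ only on shorter strings.

With a uniformly random oracle, the circuit therefore accepts with probability $2^{-\beta}=1/m$. By Assumption 1, with oracle $F$ it accepts with probability at most $1/m$ plus a negligible term, uniformly over the hardwired data. Summing over $j$ gives $\Pr(\mathcal E_4)=O(D/m)$. ∎

## F. Proof of Lemma 7

The first bound holds because the charge at each step lies in $[0,4]$.

Suppose $\mathcal E_0$ does not occur. In every live round $j$, the max-player has $w=t_{<j}$. It therefore sends the correct color classes and pays nothing in the recital. It pays at most $3$ at the claim step. This proves the second bound.

Now assume also that the runs coincide and that $\mathcal E_3$ and $\mathcal E_4$ do not occur. Rounds that are not live contribute zero to $Z$. For a live round $j$, we consider three cases.

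**Case (i): the min-player is charged in the recital.** The round contributes at least $4-3=1$.

In the other two cases, every pass has $v\in I_1(e)$. Since $\mathcal E_3$ does not occur, there is no alarm, and the max-player sends the correct password.

**Case (ii): the min-player is charged for its password but not in the recital.** The max-player pays at most $1$, so the round contributes at least $2-1=1$.

**Case (iii): the min-player is charged for neither.** If $t_j=1$, it sent $s_1(t_{<j})$, and the max-player claims $1$. If $t_j=0$, it sent a different string because $\mathcal E_4$ does not occur, and the max-player claims $0$. Either way the max-player pays nothing. If the min-player's claim is wrong, the round contributes $1$. Otherwise it contributes $0$, and the next round, if there is one, is live.

Thus every round contributes a nonnegative integer. Round $1$ is live. If rounds $1,\dots,D$ all contribute zero, then round $D+1$ is live. Case (iii) is impossible in that round, because $t_{D+1}=1$ and $\mathcal E_4$ does not occur. Hence $Z\ge1$. ∎

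## G. Proof of Theorem 4

**Part 1.** Each player runs exponential weights over its deterministic Markov policies. There are at most $|A|^{|X||Y|}$ of these for player 1 and $|B|^{|X||Y|}$ for player 2. The players sample $\pi^t$ and $\mu^t$ independently and update with the losses $V(\cdot,\mu^t;r^t)$ and $L-V(\pi^t,\cdot;r^t)$.

The game is layered, so $V$ is affine in the action distribution at each state. The extrema in (2) are therefore attained by deterministic policies. Apply Lemma 9 to each player, take expectations, and add. The terms $\mathbb E\,V(\pi^t,\mu^t;r^t)$ cancel, leaving
$$\mathbb E[\mathrm{Gap}(T)]\le L\sqrt{T|X||Y|/2}\,\big(\sqrt{\log|A|}+\sqrt{\log|B|}\big)\le L\sqrt{T|X||Y|\log(|A||B|)}.$$

**Part 2.** Use the game of Section 3 with $k\ge17/\gamma$ and $m$ any large power of two. Take edgeless graphs, independent uniform passwords, and only the first $M$ episodes. The comparators are the two reference players, which are general policies.

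The actual run is now the reference run, so $\mathcal E_1$ and $\mathcal E_2$ play no role. With uniform passwords, the bounds on $\mathcal E_0,\mathcal E_3,\mathcal E_4$ in Appendix E hold for every learner. Lemma 7 gives (7), so each episode contributes at least $1/4-o(1)$ in expectation. Fixing the passwords by averaging gives $\mathbb E[\mathrm{Gap}(M)]\ge M/5$. ∎

## H. Supporting Lemmas

We write $\chi$ for the chromatic number and $\alpha$ for the independence number. The first lemma is the gap form of the $n^{1-\varepsilon}$ inapproximability of coloring. It is due to Feige and Kilian, and Zuckerman made the reduction deterministic.

**Lemma 8 (Feige and Kilian, 1998; Zuckerman, 2007).** *For every $\delta>0$ and every language in NP, there is a polynomial-time map from strings $z$ to graphs $H(z)$ on $n_0\ge2$ vertices with the following property. If $z$ is in the language, then $\chi(H(z))\le n_0^\delta$. Otherwise $\alpha(H(z))\le n_0^\delta$.*

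**Lemma 9 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *Consider exponential weights over $K$ experts, with learning rate tuned to $T$ rounds and losses in $[0,L]$. On every loss sequence, its total weighted-average loss exceeds the loss of the best expert by at most $L\sqrt{(T/2)\log K}$.*
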